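# Bilevel Linear Programming with One Upper Variable and Some Free Lower Variables Is NP-Hard for Every Choice of Coefficient Magnitudes

Claude

*Autonomous unpublished manuscript*

We reduce satisfiability to Bilevel Linear Programming (BLP) while specifying only which coefficients are positive, negative or zero. The resulting problem has one upper variable, inequality constraints, and some lower variables unrestricted in sign. Whatever magnitudes are given to its nonzero coefficients, its optimistic optimal value is positive if the formula is satisfiable and zero otherwise. Analogous results hold for pessimistic and multilevel problems with free variables. For problems with only nonnegative variables and a unique lower solution we prove a weaker statement, in which every coefficient may be distorted by a prescribed factor that can be exponentially large.

---

In Bilevel Linear Programming an upper decision maker announces $x$, and a lower decision maker answers with an optimal solution $y$ of a linear program (LP) whose constraints depend on $x$. We write the problem as:

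$$
\begin{aligned}
&\max_x\ c\cdot x+d_1\cdot y\\
&\text{where } y \text{ solves:}\\
&\qquad \max\ d_2\cdot y\\
&\qquad \text{such that:}\\
&\qquad Ax+By\le b\\
&\qquad x\ge 0,\quad y_j\ge 0\ \ (j\in J).
\end{aligned}\tag{1}
$$

The $y_j$ with $j\notin J$ are *free*. Let $S$ be the set of pairs $(x,y)$ satisfying the constraints. We call $x$ *admissible* if it occurs in such a pair, and we call an optimal $y$ a *response* to $x$. Unless stated otherwise, ties among responses are resolved in favor of the upper decision maker (the optimistic convention).

Ben-Ayed and Blair [1990] gave a short proof that BLP is NP-hard, a fact also contained in the multilevel results of Jeroslow [1985]. Their proof uses the large integers of a knapsack problem and a still larger penalty. Small integers are known to suffice [Hansen-Jaumard-Savard 1992], and the decision problem is in NP [Buchheim 2023]. The effect of a small lower problem is studied in Buchheim and Duer [2026]. The result closest to ours is that BLP remains NP-hard with a single upper variable [Sugishita and Carvalho 2025, Ketkov and Prokopyev 2025]. Sugishita and Carvalho make the lower problem extract the ternary digits of that variable, using lexicographic weights and a penalty, and they show that large constants can be generated from small ones. In all these hardness theorems, the reduction chooses the numbers.

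In this paper we show that the numbers can be left to the solver. The *sign pattern* of (1) consists of $J$ and the signs ($+$, $-$ or $0$) of the entries of $c,d_1,d_2,A,B,b$. A *realization* of a pattern is any real data having those signs. Our main result, Theorem 2, turns a Boolean formula into a pattern with one upper variable and some free lower variables. *Every* realization has a positive optimal value if the formula is satisfiable, and value zero if it is not. Taking all magnitudes equal to 1 recovers strong NP-hardness with one upper variable. The theorem also gives hardness for every efficiently samplable distribution of the magnitudes. This includes sign-preserving relative perturbations of any size, a model of the kind proposed by Spielman and Teng [2004].

Section 1 explains how a formula is evaluated. Section 2 treats nonnegative variables and unique responses, with bounded distortion of the data, and shows by a small example why that method cannot handle all magnitudes. Section 3 gives a construction that can, and Section 4 proves the main theorem. Section 5 extends it, again with free variables, to pessimistic and multilevel problems.

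Several ideas come from earlier work. Murty [1980] showed that a parametric LP can have exponentially many pieces. Disser and Skutella [2019] used long parametric paths to encode NP-hard questions. Section 2 follows the plan of Sugishita and Carvalho with a different digit map. Section 3 was suggested by the repeated folding of Ben-Tal and Nemirovski [2001] and by the corner cutting of de Rham [1947], which preserves convexity whatever the cutting ratios. Sign patterns have been studied for linear systems and LPs [Klee-Ladner-Manber 1984, Iwata and Kakimura 2008], where the hard task is to recognize whether all realizations behave alike. Here they are known to give the same answer, and the hard task is to solve any one of them.

## 1. Evaluating a Formula without Numbers

We describe patterns by writing $\preceq$ for an inequality in which every term, including a constant term, has its own unspecified positive coefficient. Thus $g\preceq h+h'$ stands for $ag\le a'h+a''h'$ with $a,a',a''>0$. Coefficients in different constraints are unrelated. The terms of an objective function in a pattern are read in the same way.

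Let $F$ be a formula of length $|F|$ in the variables $\xi_1,\dots,\xi_n$, built with AND, OR and NOT. Moving the negations to the variables gives a monotone circuit of size $O(|F|)$ whose inputs are the $2n$ literals. By using copy gates, we may assume that:

- each AND or OR gate has two distinct arguments;
- each input or gate feeds at most two gates;
- the output is a gate.

The circuit *accepts* a set of literals if its output is true when exactly those inputs are true. Supersets of accepted sets are accepted. We identify an assignment $\sigma\in\{0,1\}^n$ with its set of true literals.

Represent $\xi_k$ by a variable $u_k\ge0$ and $\neg\xi_k$ by a variable $v_k\ge0$. These are the *signals*, and a literal is *on* if its signal is positive. Each gate receives a variable $g\ge0$, constrained by the variables $h,h'$ of its arguments:

$$
\text{AND: } g\preceq h,\ \ g\preceq h';\qquad
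\text{OR: } g\preceq h+h';\qquad
\text{copy: } g\preceq h. \tag{2}
$$

The variable of the output gate is called $t$.

**Lemma 1**

Fix a realization of (2) and nonnegative signals. Setting all gate variables to zero is feasible. If $t>0$ in a feasible solution, the circuit accepts the set of literals that are on. Conversely, if it accepts that set, then giving each gate in turn its largest allowed value makes $t>0$.

**Proof**

The first statement is clear. The upper bound that (2) places on an AND gate is positive exactly when both arguments are positive. For an OR or copy gate it is positive exactly when some argument is positive. The other two statements follow by induction along the circuit. Q.E.D.

In particular, if $t>0$ and $u_kv_k=0$ for all $k$, then $F$ is satisfiable. We therefore need a lower problem that enforces $u_kv_k=0$ and lets the upper decision maker turn on any assignment.

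With $n$ upper variables this is easy. As in the device $\min\{x_k,1-x_k\}$ of Ben-Ayed and Blair, let the lower problem maximize $\sum m_k$ subject to $u_k+m_k\preceq x_k$ and $v_k+m_k+x_k\preceq1$, with all variables nonnegative. The difficulty is to reach all $2^n$ assignments with a single $x$ when the magnitudes are unknown.

In both of our constructions, $x$ occurs only in the constraints

$$
p_n\preceq x,\qquad r_n+x\preceq 1, \tag{3}
$$

where $p_n,r_n\ge0$ are lower variables. A realization of (3) can be written as $p_n\le\mu_1x$ and $r_n\le\mu_2(X-x)$, with $\mu_1,\mu_2,X>0$. All other constraints will be homogeneous, and the admissible set will be $[0,X]$. We use two elementary facts.

*Scaling.* Every pair $p,r>0$ has a positive multiple $(\lambda p,\lambda r)$ that makes both constraints (3) tight for some $x\in(0,X)$. Indeed, take $\lambda=X/(p/\mu_1+r/\mu_2)$ and $x=\lambda p/\mu_1$.

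*Continuity.* The value of an LP is a Lipschitz function of its right-hand side on the set where it is finite (see Schrijver 1986, Chapter 10). Suppose $S$ is a nonempty polytope. Applying this fact twice shows that the lower optimal value, and then the largest value $T(x)$ of $t$ among the responses to $x$, are continuous on the admissible set. Hence the optima considered below are attained.

## 2. The Subtraction Chain

A step of Euclid's subtractive algorithm replaces $(p,r)$ by $(\min\{p,r\},|p-r|)$. Each of the cones $p\ge r$ and $p\le r$ is mapped onto the whole nonnegative quadrant, so every sequence of comparisons can occur. This suggests the following constraints, in nonnegative variables, for $k=1,\dots,n$:

$$
u_k+p_{k-1}\le p_k,\qquad v_k+p_{k-1}\le r_k,\qquad r_{k-1}\le u_k+v_k. \tag{4}
$$

List the lower variables in this order: first $p_n,r_n$; then $p_{k-1},u_k,v_k,r_{k-1}$ for $k=n,\dots,1$; then the gates, each after its arguments. Call them $y_1,\dots,y_N$.

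Given an integer $K\ge1$, put $\varepsilon=1/(8K^4)$. Consider the BLP with upper objective $t$, lower objective $\sum_j\varepsilon^jy_j$, and constraints (2), (3), (4) with unit coefficients. It has one upper variable and no free variables. It can be written down in time polynomial in $|F|$ and $\log K$.

**Theorem 1**

Multiply each nonzero datum of this BLP by its own arbitrary factor in $[1/K,K]$. In the resulting problem every admissible $x$ has exactly one response. The optimal value is positive if $F$ is satisfiable, and zero otherwise.

**Proof**

Fix $x\in[0,X]$. Every feasible $y$ satisfies bounds $y_j\le G_j(y_1,\dots,y_{j-1})$, defined as follows. If $y_j=p_{k-1}$, use the first two constraints of (4) with $u_k$ and $v_k$ deleted. For any other $y_j$, use the constraints in which it is the last variable. Each $G_j$ is the minimum of one or two affine functions, each involving at most two earlier variables with coefficients of magnitude at most $K^2$. So $G_j$ has Lipschitz constant $L=2K^2$ in the maximum norm.

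Define $y^*$ recursively by $y_j^*=G_j(y^*)$. The choice of $p^*_{k-1}$ makes $u_k^*$ and $v_k^*$ nonnegative, with at least one of them zero. The other components are clearly nonnegative. Every constraint is included in the bound of its last variable, so $y^*$ is feasible.

Let $y$ be feasible, and put $\delta_j=G_j(y)-y_j\ge0$. The numbers $E_j=\max_{i\le j}|y_i-y_i^*|$, with $E_0=0$, satisfy $E_j\le LE_{j-1}+\delta_j$. Hence

$$
y_j-y_j^*\le-\delta_j+LE_{j-1}\le-\delta_j+\sum_{i<j}L^{j-i}\delta_i .
$$

If $w_j\in[\varepsilon^j/K,\,K\varepsilon^j]$ are the lower objective coefficients, it follows that

$$
\sum_jw_j(y_j-y_j^*)\le-\sum_i\delta_i\Big(w_i-\sum_{j>i}w_jL^{j-i}\Big).
$$

Since $\varepsilon L=1/(4K^2)$, the inner sum is at most $K\varepsilon^i/(4K^2-1)<w_i$. Thus $y$ is strictly worse than $y^*$ unless all $\delta_i$ vanish, in which case $y=y^*$. So $y^*$ is the only response. Because $u_k^*v_k^*=0$, Lemma 1 shows that the optimal value is zero when $F$ is unsatisfiable.

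Now let $\sigma$ satisfy $F$. Start with $p_0=r_0=1$. For $k=1,\dots,n$, set the signal of the false literal to zero. Then choose the other signal, $p_k$ and $r_k$ so that the three constraints (4) are tight; these three values are positive. Scale the point so that (3) is tight for some $x$, and give the gates their largest values. Every $y_j$ now equals $G_j(y)$, so this is the response to $x$. It has $t>0$ by Lemma 1. Q.E.D.

This construction needs a bound on the distortion. For example, take $n=2$, $x=1/2$, unit coefficients in (3) and (4), and lower objective $p_1+Mp_0$. The lower problem amounts to maximizing

$$
p_1+M\min\{p_1,\ 1-2p_1\},\qquad 0\le p_1\le 1/2 .
$$

For $M<1/2$ the solution is $p_1=1/2$ and $u_2=v_2=0$, as intended. For $M>1/2$ it is $p_1=1/3$ and $u_2=v_2=1/6$, so a literal and its negation are both on. One step has been sacrificed to feed a more profitable one.

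## 3. The Feedback Chain

We remove this competition by rewarding only one variable. Stage $k$ makes a product $z_k$ from two resources $p_k$ and $r_k$. The product $z_{k-1}$ of the stage beneath it serves only to permit an overdraft of one resource, and it must be paid for out of the net surplus.

The variables $p_k,r_k,z_k,u_k,v_k$ are nonnegative, and the surpluses $s_k,q_k$ are free. Stage 0 consists of

$$
z_0\preceq p_0,\qquad z_0\preceq r_0, \tag{5}
$$

and stage $k\ge1$ consists of

$$
\begin{gathered}
z_k+s_k\preceq p_k,\qquad z_k+q_k\preceq r_k,\\
u_k\preceq s_k+z_{k-1},\qquad v_k\preceq q_k+z_{k-1},\\
r_{k-1}\preceq s_k+q_k,\qquad p_{k-1}\preceq p_k,\qquad p_{k-1}\preceq r_k.
\end{gathered}\tag{6}
$$

Fix any realization for the rest of this section. When discussing stage $k$, we write $P,R,Z$ for $p_k,r_k,z_k$ and $p,r,z$ for $p_{k-1},r_{k-1},z_{k-1}$, and we omit the index of $s,q,u,v$. After dividing each constraint by one of its coefficients, the stage reads

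$$
\begin{aligned}
&\text{(a)}\ \ s\le\alpha_1P-\alpha_2Z, &\qquad&\text{(b)}\ \ q\le\alpha_3R-\alpha_4Z,\\
&\text{(c)}\ \ u\le\beta_1s+\beta_2z, &&\text{(d)}\ \ v\le\beta_3q+\beta_4z,\\
&\text{(e)}\ \ r\le\gamma_1s+\gamma_2q, &&\text{(f)}\ \ p\le\min\{\eta_1P,\eta_2R\}.
\end{aligned}
$$

The Greek letters are arbitrary positive numbers depending on $k$. The form of the stage is symmetric under exchanging $(P,s,u)$ with $(R,q,v)$.

Let $C_k$ be the cone of solutions of stages $0,\dots,k$. Any $P,R\ge0$ extend to a point of $C_k$ by setting all other variables to zero.

Bounds on $P,R$ give bounds on all the variables. Indeed, (a) and (b) bound $s,q$ from above, and (e) with $r\ge0$ then bounds them from below. This bounds $Z$ and $r$, while (f) bounds $p$. Induction bounds the variables of $C_{k-1}$, and (c), (d) bound $u,v$. We may therefore define

$$
\varphi_k(P,R)=\max\{z_k:\ \text{points of } C_k \text{ with } p_k=P,\ r_k=R\}.
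$$

A point of $C_k$ is *efficient* if $z_k=\varphi_k(p_k,r_k)$.

Raising $p_k$ or $r_k$ keeps a point in $C_k$. Hence $\varphi_k$ is nondecreasing, and it is clearly positively homogeneous. By scaling down an efficient point and then raising $p_k,r_k$ again, we obtain:

$$
(P,R,Z)\ge0 \text{ extends to a point of } C_k \iff Z\le\varphi_k(P,R). \tag{7}
$$

We also have

$$
\varphi_k(0,R)=\varphi_k(P,0)=0. \tag{8}
$$

This is clear for $k=0$. If $k\ge1$ and $P=0$, then $p=0$ by (f), so $z=0$ by induction. Then $s\ge0$ by (c), and $Z=0$ by (a). The case $R=0$ is symmetric.

For example, with unit coefficients $\varphi_0(P,R)=\min\{P,R\}$ has two pieces, and

$$
\varphi_1(P,R)=\min\{2P,\ (2P+R)/3,\ (P+2R)/3,\ 2R\}
$$

has four. The first lemma of this section shows that the failure seen in Section 2 cannot occur.

**Lemma 2**

Let $k\ge1$. The restriction to $C_{k-1}$ of an efficient point of $C_k$ is efficient. Moreover, an efficient point of $C_k$ has $u_iv_i=0$ for $i=1,\dots,k$.

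**Proof**

Suppose that an efficient point has $z<\varphi_{k-1}(p,r)$. Then $r>0$ by (8). Choose $\theta\in(0,1)$ with $z<\theta\varphi_{k-1}(p,r)$. Replace $r$ by $\theta r$, and $z$ by $\theta\varphi_{k-1}(p,r)$. Since

$$
\theta\varphi_{k-1}(p,r)=\varphi_{k-1}(\theta p,\theta r)\le\varphi_{k-1}(p,\theta r),
$$

the new triple extends to a point of $C_{k-1}$ by (7). Constraints (c), (d) and (e) are now strict, so $s$ and $q$ can both be lowered slightly. Then (a) and (b) are strict, and $Z$ can be raised. This contradicts efficiency and proves the first statement.

Now suppose that an efficient point has $u>0$ and $v>0$. There are two cases.

(1) If $z>0$, set $u=v=0$. Then (c) and (d) are strict, so we can lower $z$ slightly and complete the point by (7). The new point has the same $P,R,Z$, so it is efficient. But it has $z<\varphi_{k-1}(p,r)$, contrary to the first statement.

(2) If $z=0$, then $s,q>0$ by (c) and (d). Set every variable other than $P,R,Z$ to zero. The point remains in $C_k$, and (a), (b) are strict. So $Z$ can be raised, which is again a contradiction.

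Thus $u_kv_k=0$. The first statement lets us repeat the argument at every earlier stage. Q.E.D.

Next we show that every assignment occurs at an efficient point.

**Lemma 3**

For each $\sigma\in\{0,1\}^k$ there is a point of $C_k$ with $p_k,r_k,z_k>0$ such that:

(i) the literals that are on are exactly those of $\sigma$;

(ii) any point of $C_k$, marked by tildes, with $\tilde p_k\le p_k$, $\tilde r_k\le r_k$ and $\tilde z_k\ge z_k$ has equality in all three, and has $\tilde u_i\le u_i$ and $\tilde v_i\le v_i$ for all $i$.

In particular the point is efficient. Its positive multiples have the same properties.

**Proof**

For $k=0$, take $z_0=1$ and make both constraints (5) tight.

Let $k\ge1$, and take the point already constructed for $\sigma_1,\dots,\sigma_{k-1}$, with $p,r,z>0$. By symmetry we may assume $\sigma_k=1$. Put

$$
v=0,\qquad q=-\frac{\beta_4z}{\beta_3}<0,\qquad s=\frac{r-\gamma_2q}{\gamma_1}>0,\qquad u=\beta_1s+\beta_2z>0 .
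$$

For $Z\ge-q/\alpha_4$, define $P=(s+\alpha_2Z)/\alpha_1$ and $R=(q+\alpha_4Z)/\alpha_3$. As $Z$ increases from $-q/\alpha_4>0$, the quantity $\min\{\eta_1P,\eta_2R\}$ increases continuously from $0$ to infinity. Choose $Z$ so that it equals $p$. Then $P,R,Z>0$, all of (a)–(f) are tight, and (i) holds.

Consider a second point as in (ii). Constraints (a) and (b) give $\tilde s\le s$ and $\tilde q\le q$. Constraints (e) and (f) then give $\tilde r\le r$ and $\tilde p\le p$. From (d) and $\tilde v\ge0$,

$$
\beta_4\tilde z\ge-\beta_3\tilde q\ge-\beta_3q=\beta_4z .
$$

The induction hypothesis now gives $(\tilde p,\tilde r,\tilde z)=(p,r,z)$, together with the bounds on the earlier signals. Since $\tilde r=r$, constraint (e) forces $\tilde s=s$ and $\tilde q=q$. Then (a) and (b) force $(\tilde P,\tilde R,\tilde Z)=(P,R,Z)$, while (c) and (d) give $\tilde u\le u$ and $\tilde v\le v$. This proves (ii). The statement about multiples holds because $C_k$ is a cone. Q.E.D.

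## 4. NP-Hardness for All Magnitudes

We associate with the formula $F$ the following sign pattern, in which $x$ is a scalar and $y$ collects all the other variables:

$$
\begin{aligned}
&\max_x\ t\\
&\text{where } y \text{ solves:}\\
&\qquad\max\ z_n\\
&\qquad\text{such that:}\\
&\qquad\text{(2), (3), (5), and (6) for } k=1,\dots,n\\
&\qquad\text{all variables other than the } s_k,q_k \text{ are nonnegative.}
\end{aligned}\tag{9}
$$

The pattern is computable in polynomial time and has $O(|F|)$ nonzero entries. Each objective function has one nonzero entry, and so does the right-hand side. Apart from nonnegativity, each constraint contains at most three variables, and each variable occurs in at most four constraints.

**Theorem 2**

In every realization of (9), $S$ is a nonempty polytope. The optimistic optimal value is positive if $F$ is satisfiable, and zero otherwise.

**Proof**

The origin lies in $S$. Constraints (3) bound $x,p_n,r_n$. These bound the rest of the chain, as shown in Section 3, and hence the gates. The positive coefficients of the two objective functions affect neither the responses nor the sign of the optimal value, so we take them to be 1.

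Since the gates can always be set to zero, they do not restrict the chain. The lower optimal value at $x\in[0,X]$ is therefore

$$
\ell(x)=\varphi_n\big(\mu_1x,\ \mu_2(X-x)\big).
$$

Any response satisfies $z_n\le\varphi_n(p_n,r_n)\le\ell(x)=z_n$, so its chain part is efficient. By Lemma 2 it has $u_kv_k=0$ for all $k$. The literals that are on are thus contained in an assignment. If $t>0$, this assignment satisfies $F$, by Lemma 1 and monotonicity. So the optimal value is zero when $F$ is unsatisfiable.

For any assignment $\sigma$, scale the point of Lemma 3 so that both constraints (3) are tight at some admissible $x_\sigma$. The scaled point is efficient, so it has $z_n=\ell(x_\sigma)$. With the largest gate values added, it is a response to $x_\sigma$ in which exactly the literals of $\sigma$ are on. If $\sigma$ satisfies $F$, then $t>0$ by Lemma 1. Q.E.D.

**Corollary 1**

(i) Fix any polynomial-time rule that assigns a rational realization to each pattern (9). On the instances produced by this rule, it is NP-hard to decide whether the optimistic optimal value is positive or zero.

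(ii) Suppose a randomized polynomial-time algorithm, given the pattern (9) of any satisfiable formula, returns with at least inverse-polynomial probability a rational realization *of its own choice* and an admissible $x$ with $T(x)>0$. Then NP = RP.

**Proof**

Part (i) is immediate from Theorem 2. For (ii), run the algorithm polynomially many times on the pattern of an arbitrary formula. Check the signs of each output, and compute $T(x)$ by solving two LPs. Accept if some output is a realization with $T(x)>0$. A satisfiable formula is accepted with probability at least $1/2$, and by Theorem 2 an unsatisfiable one is never accepted. Q.E.D.

Now let the magnitudes be drawn from any distribution that can be sampled in polynomial time. By (ii), unless NP = RP, no polynomial algorithm attains any positive fraction of the optimum with inverse-polynomial probability on every pattern (9).

The construction also has a consequence for parametric LP that needs no complexity assumption.

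**Corollary 2**

Consider the LP that maximizes $z_n$ subject to the $7n+4$ constraints (3), (5), (6), with the $s_k,q_k$ free and the other variables nonnegative. In every realization, its optimal value has at least $2^n$ linear pieces as a function of $x$.

**Proof**

Suppose $x_\sigma$ and $x_\tau$, with $\sigma\ne\tau$, lie in a closed interval on which $\ell$ is affine. The average of the two solutions constructed above is then optimal at $(x_\sigma+x_\tau)/2$, hence efficient. It has $u_k,v_k>0$ wherever $\sigma_k\ne\tau_k$, contrary to Lemma 2. So no piece contains $x_\sigma$ for two different assignments. Q.E.D.

Theorem 2 uses the optimistic convention because the lower decision maker is indifferent to the gates. One additional coefficient of restricted size removes this dependence. For a given realization, Lipschitz continuity of LP values yields a constant $H>0$ such that

$$
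t\le T(x)+H\big(\ell(x)-z_n\big)\qquad\text{on } S .
$$

If the lower objective is changed to $z_n+\varepsilon t$ with $0<\varepsilon<1/H$, every response has $z_n=\ell(x)$ and $t=T(x)$. The way ties are resolved then no longer matters.

## 5. Pessimistic and Multilevel Problems

A decision maker who wants $t=0$ could try to turn off both literals of a variable. The next lemma lets us prevent this.

**Lemma 4**

In every realization, and for all $P,R\ge0$ not both zero, $C_k$ has an efficient point with $(p_k,r_k)=(P,R)$ and

$$
u_i+v_i+u_{i-1}>0\qquad(2\le i\le k).
$$

If $k\ge1$ and $R=0$, the point can also be taken to have $u_k>0$.

**Proof**

For $k=0$ any efficient point will do. For $k\ge1$ we first choose the variables occurring in stage $k$.

(1) If $R=0$, put $s=\alpha_1P$, $u=\beta_1s$, $r=\gamma_1s$ and $Z=z=p=q=v=0$. Then $u,r>0$. If $P=0$, make the symmetric choice, which has $v,r>0$.

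(2) If $P,R>0$, take an efficient point and raise $p,u,v$ to their bounds in (f), (c), (d). The point is still efficient, and $p>0$. If $u=v=0$, then $s,q\le0$, so $r=0$ by (e).

In both cases $(p,r)\ne(0,0)$, and either $u+v>0$ or $r=0$. Also $Z=\varphi_k(P,R)$ and $z=\varphi_{k-1}(p,r)$, by (8) in case (1) and by Lemma 2 in case (2). We may therefore complete the point with the efficient point of $C_{k-1}$ that the induction hypothesis provides for $(p,r)$. If $k\ge2$ and $u+v=0$, then $r=0$, and so $u_{k-1}>0$. Q.E.D.

Let $\Psi=Q_1V_1\cdots Q_mV_m\,F$ be a quantified formula, where the blocks $V_j$ partition the variables and each $Q_j$ is $\exists$ or $\forall$. Give each block its own scalar $x_j$ and its own copy of (3), (5), (6), as follows.

- An existential block has one stage for each variable, with signals as before.
- A universal block has two stages for each variable. Its $i$-th variable is represented by an OR gate with arguments $u_{2i},u_{2i-1}$. The negation of that variable is represented by an OR gate with arguments $v_{2i},u_{2i-1}$. Such a literal is *on* if one of its two arguments is positive.

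Add the constraints (2) for these gates and for $F$. Let the lower objective be the sum of the last $z$-variables of the $m$ chains. This pattern is computable in polynomial time. As before, $T(x_1,\dots,x_m)$ is the largest $t$ among the responses. Define

$$
W=\operatorname{opt}_{x_1}\cdots\operatorname{opt}_{x_m}T(x_1,\dots,x_m),
$$

where $x_j$ ranges over its admissible interval, and the $j$-th operator is max if $Q_j=\exists$ and min if $Q_j=\forall$.

**Theorem 3**

In every realization of this pattern, $W>0$ if $\Psi$ is true, and $W=0$ otherwise.

**Proof**

The lower problem optimizes each chain separately. The optimal solutions of chain $j$ form a convex set. By averaging, one of them turns on every literal that any of them turns on. Call this set of literals $\Lambda_j(x_j)$. By Lemma 1, $T>0$ exactly when the circuit of $F$ accepts $\bigcup_j\Lambda_j(x_j)$.

For an existential block, each $\Lambda_j(x_j)$ is contained in an assignment of $V_j$, by Lemma 2. For a universal block, each $\Lambda_j(x_j)$ contains an assignment, by Lemma 4 applied to the pair $(P,R)$ that makes (3) tight.

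In both cases every assignment $\tau$ of $V_j$ equals $\Lambda_j(x_j)$ for some $x_j$. To see this, note that by Lemma 3 the signals that can be positive in an optimal solution at $x_\sigma$ are exactly those selected by $\sigma$. For an existential block take $\sigma=\tau$. For a universal block take $\sigma_{2i}=\tau_i$ and $\sigma_{2i-1}=0$.

The function $T$ is continuous and nonnegative on a product of compact intervals, so all the maxima and minima defining $W$ are attained. Hence $W>0$ is equivalent to

$$
Q_1x_1\cdots Q_mx_m:\quad\text{the circuit accepts }\ \bigcup_j\Lambda_j(x_j).
$$

Acceptance is monotone in each set of literals, and quantifying over later blocks preserves this monotonicity. Subsets of assignments therefore add nothing to an existential quantifier, and supersets add nothing to a universal one. Working from $j=m$ down to $j=1$, we may replace each quantifier over $x_j$ by the same quantifier over assignments of $V_j$. The result is $\Psi$. Q.E.D.

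**Corollary 3**

Allow free lower variables, and let any polynomial-time rule choose rational magnitudes for the patterns of this section.

(i) For pessimistic BLP with one upper variable, it is NP-hard to decide whether the optimal value is zero or negative.

(ii) For each fixed $m\ge1$, finding the sign of the optimal value of an optimistic $(m+1)$-level linear program is $\Sigma_m^p$-hard, even when each of the first $m$ levels controls one variable.

**Proof**

For (i), use $\Psi=\forall V_1\,\neg F$ and the upper objective $-t$. Under the pessimistic convention ties are resolved against the upper decision maker, so the optimal value is a positive multiple of $-W$. It is zero if $F$ is satisfiable, and negative otherwise.

For (ii), let the quantifiers alternate, with $Q_m=\exists$. Level $j\le m$ controls $x_j$, and maximizes $t$ if $Q_j=\exists$ and $-t$ if $Q_j=\forall$. The last level solves the lower problem. The optimal solutions of level $m$ have $t=\max_{x_m}T$. At each higher level, too, all optimal solutions share one value of $t$, so at the first level $t=W$.

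Deciding $\Psi$ is $\Sigma_m^p$-complete for odd $m$ and $\Pi_m^p$-complete for even $m$ [Wrathall 1976]. For odd $m$ the optimal value is positive exactly when $\Psi$ is true. For even $m$ it is zero exactly when $\Psi$ is false. Q.E.D.

Thus, when free variables are allowed, the hardness results of Ben-Ayed and Blair and of Jeroslow both hold with one variable per upper level and with no control over the magnitudes. Writing a free variable as a difference of two nonnegative ones ties coefficients together in pairs, so it does not carry Theorem 2 over to patterns without free variables. We leave open whether Theorem 2 holds for such patterns, or for patterns with unique responses. For those cases we have proved only the bounded-distortion statement of Theorem 1.
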